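# Low-degree lower bounds for clustering with unlimited spectral preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations from an isotropic Gaussian mixture in $\mathbb R^K$ with means $\pm\mu_1,\dots,\pm\mu_K$, where the $\mu_k$ are orthogonal and have norms of order $\Delta$. For equal norms and proportions, Carpentier and Verzelen showed that low-degree polynomials need $\Delta^2\gtrsim K/n^{1/4}$ to cluster. We ask how much is gained when the coefficients of the polynomial may be *arbitrary functions* of the empirical covariance of a second sample. We answer this for all norms and proportions within fixed constant factors of each other. The groups that can be found are those whose eigenvalue lies in a sparse enough part of the spectrum, in an explicit sense. Our main result is the lower bound, and a polynomial-time estimator matches it up to polylogarithmic factors. For evenly spread eigenvalues, the threshold is $\Delta^2\asymp K^{5/4}/n^{3/8}$.

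## 1 Introduction

Many clustering procedures start by diagonalizing a covariance matrix, in order to project or whiten the data. Low-degree lower bounds cover this step only as far as a polynomial can imitate it. We prove lower bounds that place no restriction on it.

**Set-up.** We observe independent vectors $Y_i\sim\mathcal N(X_i,I_d)$, $i\le n$. The means $X_i$ take of the order of $K$ values, with comparable frequencies and mutual distances of order $\Delta$. The aim is to recover the corresponding partition of $[n]$. Logarithmic factors are omitted in this introduction.

### 1.1 State of the art

**Spectral threshold.** Even, Giraud and Verzelen [EGV25] proved that low-degree polynomials can fail when $\Delta^2\ll\sqrt{dK^2/n}\wedge\sqrt d$, which is sharp for $n\le dK$. When $n$ is a large power of $dK$, a polylogarithmic separation suffices in polynomial time [LL22].

**Orthogonal means.** Carpentier and Verzelen [CV26a] consider the means $\pm\Delta u_k$, with equal proportions, for a random orthonormal family $(u_k)$. For $d=K$ the covariance is then a multiple of the identity. For $n\ge K^2$ they find the low-degree threshold $K/n^{1/4}$, which comes from fourth moments. They later treated $K\gg d$, for algebraic [CV26b] and Gaussian [CV26c] means. All these lower bounds concern plain polynomials of the data.

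### 1.2 Open problems and our contribution

**Open problems.** The flat spectrum of [CV26a] requires exactly equal proportions and norms. If they vary a little, the $u_k$ become the eigenvectors of the population covariance. The eigenvalues are too close for a low-degree polynomial to separate, but an eigendecomposition is limited only by sampling noise. This suggests two questions.

1. Which groups can be found if unlimited computation on the empirical covariance may precede the low-degree method?
2. Can the same groups be found in polynomial time?

**Main contribution.** Let $1+a_k$ be the eigenvalue of the covariance along $u_k$, and let
$$\Theta:=\Delta^4\sqrt n/K .$$
This is the largest dimension in which fourth moments reveal a mean. Up to a small fraction of the groups, the answer to the first question is that

> group $k$ can be found if and only if at most about $\Theta$ of the $a_j$ lie within $\sqrt{\Theta/n}$ of $a_k$.

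The "only if" part is our main result (Theorem 1). The "if" part holds in polynomial time (Theorem 2), which answers the second question.

For the prior of [CV26a], the threshold $K/n^{1/4}$ therefore survives arbitrary preprocessing. If instead the $a_k$ are evenly spread over a constant relative range, the threshold is $K^{5/4}/n^{3/8}$, the geometric mean of $K/n^{1/4}$ and $\sqrt{K^3/n}$. At polylogarithmic separation this means $K^{10/3}$ observations, whereas plain polynomials still need $K^4$ (Proposition 1).

### 1.3 Low-degree polynomial framework

As in [SW22, CV26a], we estimate the indicator $x$ that the first two observations have the same label. We write $\mathrm{MMSE}_{\le D}$ for the smallest risk $\mathbb E[(f(Y)-x)^2]$ of a polynomial of degree at most $D$.

Let $Y'$ be a second sample of size $n$ from the same mixture, and let $\widehat\Sigma=Y'^TY'/n$. Define
$$\mathrm{MMSE}^{\rm sp}_{\le D}:=\inf_{(\phi_\alpha)}\ \mathbb E\Big[\Big(\sum_{|\alpha|\le D}\phi_\alpha(\widehat\Sigma)\,Y^\alpha-x\Big)^2\Big],$$
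where $Y^\alpha$ runs over monomials and the $\phi_\alpha$ are arbitrary measurable functions. The estimator may thus whiten $Y$, project it on any eigenvectors of $\widehat\Sigma$, or use the exact posterior of the means given $\widehat\Sigma$.

This amounts to a low-degree problem whose prior is that posterior. The posterior is neither a product measure nor rotation invariant, and it does not cancel second moments. The arguments of [EGV25, CV26a] therefore do not apply to it.

### 1.4 Further related literature

**Scope of low-degree bounds.** Buhai, Hsieh, Jain and Kothari [BHJK25] observed that an eigenvalue computation can beat low-degree polynomials when spectral gaps are polynomially small. Other failures of the low-degree prediction appear in [JV26, Mao26, CL26]. Conversely, [HKK+26] and [CL26] deduce from low-degree bounds the failure of some wider classes of tests, namely eigenvalue tests in the latter. These works concern testing. We know of no earlier estimation lower bound that allows arbitrary use of noisy eigenvectors followed by a polynomial of the data.

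**Eigenvectors and tensors.** The spreading of an eigenvector over a spectral window is familiar from the Rosenzweig–Porter model [vSW19]. We control it with a weighted norm, as in relative perturbation theory [JW23]. Our fourth-moment step truncates and contracts a tensor as in [SS17], and starts from an observation as in [AGJ17].

### 1.5 Organization of the manuscript

Section 2 states the results. Sections 3 and 4 present the tools for the two bounds, and Section 5 discusses limitations. The proofs follow, with technical lemmas proved in the appendix. The letter $C$ denotes numerical constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2 Model and main results

**Orthogonal means with unequal norms and proportions.** Throughout, $d=K\ge2$, $n\ge K^2$, $\Delta\ge1$, $D\ge4$ and $\delta\in(0,1]$. Fix proportions $w_k\in[\frac1{2K},\frac2K]$ that sum to one, and squared norms $\ell_k\in[\Delta^2,\frac32\Delta^2]$. Let $O=(u_1,\dots,u_K)$ be a Haar orthogonal matrix and $\mu_k=\sqrt{\ell_k}\,u_k$. We observe
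$$Y_i=X_i+Z_i,\qquad X_i=b_i\,\mu_{k^*(i)},\qquad i=1,\dots,n.$$
The labels $k^*(i)\sim w$, the uniform signs $b_i$ and the noises $Z_i\sim\mathcal N(0,I_K)$ are independent. Given $O$, the sample $Y'$ is an independent copy of $Y$, and the covariance is
$$\Sigma=I+\sum_k a_ku_ku_k^T,\qquad a_k:=w_k\ell_k .$$

We estimate $x=\mathbf 1\{k^*(1)=k^*(2)\}$. The trivial estimator $0$ has risk $\sum_kw_k^2\in[1/K,2/K]$. For $m>0$, define the set of *unresolved* groups and its share of that risk by
$$\mathcal U(m):=\Big\{k:\ \#\{j:|a_j-a_k|\le\sqrt{m/n}\}>m\Big\},\qquad \mathcal E(m):=\sum_{k\in\mathcal U(m)}w_k^2 .$$

**Lower bound.**

**Theorem 1.** *There is a numerical constant $c$ such that, for every $m\ge(D\log(n)/\delta)^c\,\Theta$,*
$$\mathrm{MMSE}^{\rm sp}_{\le D}\ \ge\ \mathcal E(m)-\delta/K .$$

**Matching upper bound.** The estimator $\hat x$ of Section 4 is computed from $(Y,\widehat\Sigma,\Delta)$ in randomized polynomial time.

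**Theorem 2.** *There is a numerical constant $c$ such that the following holds. Assume that*
$$n\ge cK^2\log n,\qquad c\log n\le\Delta^2\le\sqrt K. \tag{1}$$
*Then, for every $m\le\delta^2\Theta/(c\log^4n)$,*
$$\mathbb E[(\hat x-x)^2]\ \le\ \mathcal E(m)+\delta/K+n^{-3}.$$
*If $\mathcal U(m)$ is empty for one such $m$, then $\mathbb P[\hat x\ne x]\le n^{-3}$.*

In the last case, running the procedure on all pairs of rows recovers the $2K$ groups with probability at least $1-1/n$.

**Comparison with plain polynomials.** Without preprocessing, no choice of norms or proportions lowers the threshold of [CV26a].

**Proposition 1.** *There is a numerical constant $c$ such that $\mathrm{MMSE}_{\le D}\ge\sum_kw_k^2-\delta/K$ whenever $\Delta^2\le(\delta/D)^cK/n^{1/4}$.*

**Evenly spread spectrum.** Let $\epsilon\in[0,1/2]$, and suppose that the $a_k$ form an arithmetic progression with step $\epsilon\Delta^2/K^2$. One example is $w_k=1/K$ with $\ell_k=\Delta^2(1+\epsilon k/K)$. Another keeps the means of [CV26a] and takes $Kw_k=1+\epsilon(2k-K-1)/(2K)$. Set
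$$\Delta_\epsilon^2:=\frac K{n^{1/4}}\wedge\frac{K^{5/4}}{\epsilon^{1/2}\,n^{3/8}} .$$

**Corollary 1.** *There is a numerical constant $c$ such that, in this model:*

1. *If $\Delta^2\le(\delta/(D\log n))^c\Delta_\epsilon^2$, then $\mathrm{MMSE}^{\rm sp}_{\le D}\ge\sum_kw_k^2-\delta/K$.*
2. *If (1) holds and $\Delta^2\ge c\log^2(n)(1\vee\Delta_\epsilon^2)$, then $\mathbb P[\hat x\ne x]\le n^{-3}$.*

The covariance thus starts to help at $\epsilon\approx K^{1/2}/n^{1/4}$. For $\epsilon=1/2$ and polylogarithmic $\Delta$, exact clustering takes polynomial time from $K^{10/3}\,\mathrm{polylog}(K)$ observations. At that sample size, Proposition 1 shows that plain polynomials of the pooled data $(Y,Y')$ fail up to a degree that is a fixed power of $K$.

## 3 Proof overview for the lower bound

We do not analyze the posterior of $O$ directly. We show that its low-degree moments are nearly those of a model in which $(w_k,\ell_k)$ takes few values. In that model, $\widehat\Sigma$ says nothing about the position of the means inside each level set.

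### 3.1 Classes of identical groups

**Proposition 2.** *Suppose that $[K]$ is partitioned into classes on which $(w_k,\ell_k)$ is constant. Let $O$ be Haar distributed among the orthogonal matrices that are block diagonal along the classes. Let $\mathcal A$ be the union of the classes of size at least $m_0:=27D^7\Theta/\delta$. Then every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E[(f(Y)-x)^2]\ge\sum_{k\in\mathcal A}w_k^2-\frac{2\delta}K-\frac8{K^2}.$$

With one class, this is the threshold of [CV26a], from which we borrow the multigraphs and the cancellation at nodes of degree two. With many classes it does not follow from their theorem, because revealing the class of each observation loses a power of $K$. Our proof uses the Jensen step of [SW22] and then keeps a triangular subsystem, in the manner of [Wei23]. The subsystem consists of the monomials with distinct edge indices, which also appear in [KMW24].

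### 3.2 Reduction to few values

The next lemma is a form of the degree principle for symmetric polynomials [Tim03, GRW16].

**Lemma 1.** *Let $z_1,\dots,z_M$ lie in a closed box of $\mathbb R^3$, and let $r\ge1$. There exist $z'_1,\dots,z'_M$ in the box, taking at most $(r+2)^3$ distinct values, such that $\sum_k(z'_k)^\alpha=\sum_kz_k^\alpha$ for all $|\alpha|\le r$.*

Every polynomial of degree at most $r$ that is symmetric in $z_1,\dots,z_M$ is a polynomial in these power sums. It therefore takes the same value at $z$ and $z'$.

### 3.3 Weak tilts of the Haar measure

Partition $[N]$, $N\ge2$, into blocks $B$, and let $\mathcal G=\prod_BSO(B)\subset SO(N)$. Let $\mathcal P_s$ be the space of functions on $\mathcal G$ that are polynomials of degree at most $s$ in the entries. For $i,j$ in the same block, set
$$\partial_{ij}H(O)=\tfrac{d}{d\tau}H\big(e^{\tau(e_ie_j^T-e_je_i^T)}O\big)\big|_{\tau=0}.$$
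Let $\xi_H(O)$ be the block diagonal skew matrix with entries $\partial_{ij}H(O)/|B|$, and let $\vartheta(H)=\sup_O\|\xi_H(O)\|$. We write $\langle F\rangle_H$ for the mean of $F$ under the law proportional to $e^{H}d\mathrm{Haar}$.

**Lemma 2.** *There is a bilinear map $(H,F)\mapsto\mathcal K_HF$ on polynomials that sends $\mathcal P_h\times\mathcal P_s$ to $\mathcal P_{h+s}$, commutes with right translations, and satisfies*
$$\|\mathcal K_HF\|_\infty\le6s^2\log(2N)\,\vartheta(H)\,\|F\|_\infty\qquad(F\in\mathcal P_s).$$
*Moreover, for every $J\ge1$,*
$$\langle F\rangle_H=\sum_{j=0}^{J-1}\langle\mathcal K_H^jF\rangle_0+\langle\mathcal K_H^JF\rangle_H .$$

This is a non-asymptotic relative of the Schwinger–Dyson expansions in [CGM09]. Only the operator norm of the normalized gradient has to be small. The function $H$ itself may vary by a power of $N$.

We use Lemma 2 twice. The first use concerns the likelihood of $\widehat\Sigma$. Let $U_K$ be the upper left $K\times K$ corner of a Haar matrix in $SO(n)$, and define
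$$h(M)=n^{-1}\log\mathbb E\exp(n\langle M,U_K\rangle),\qquad M\in\mathbb R^{K\times K}.$$
Let $h_j$ be the term of degree $j$ in the Taylor series of $h$ at $0$. These functions are invariant under left and right multiplication by orthogonal matrices. The odd terms vanish, and $h_2(M)=\|M\|_F^2/2$.

**Lemma 3.** *For all $M$ and $2\le j\le24$,*
$$\|\nabla h_j(M)\|\le(C\|M\|\log n)^{j-1},\qquad\Big|h(M)-\sum_{j\le24}h_j(M)\Big|\le K(C\|M\|\log n)^{25}.$$

**Proof idea for Theorem 1.** We gather the unresolved groups into blocks of close eigenvalues and reveal the span of each block. The posterior is then a weak tilt of the Haar measure. By Lemma 2, the posterior risk of a fixed polynomial is, up to a negligible error, a low-degree symmetric polynomial of the parameters in each block. Lemma 1 replaces these parameters by ones with few values, and Proposition 2 applies.

## 4 Proof overview for the upper bound

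### 4.1 Construction of the estimator

Fix a small numerical constant $\gamma$ with $1/\gamma\in\mathbb N$. Split $\{3,\dots,n\}$ into three sets $I_1,I_2,I_3$ of size at least $n/4$.

We use the standard splitting of a Gaussian observation. Apply a $4\times4$ Hadamard matrix, with first column of ones, to $Y_i$ and three fresh standard Gaussian vectors. This gives $Y_i^{(1)},\dots,Y_i^{(4)}$, which are independent with law $\mathcal N(X_i,4I)$ given $X_i$.

We build a list $\mathcal L$ of unit vectors. For each subspace $V$ spanned by consecutive eigenvectors of $\widehat\Sigma$, with projector $\Pi$ and dimension $q$, do the following.

1. Set $y_i^{(a)}=\Pi Y_i^{(a)}$, $\chi_i=y_i^{(1)}\otimes y_i^{(2)}$ and $\zeta_i=y_i^{(3)}\otimes y_i^{(4)}$.
2. Let $\widehat T$ be the average of $(\chi_i\zeta_i^T+\zeta_i\chi_i^T)/2$ over $i\in I_1$. Let $\widehat P$ project $V\otimes V$ on the top $q^2\wedge(q/\gamma)$ eigenvectors of $\widehat T$.
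3. For each $s\in I_2$, add to $\mathcal L$ a top left singular vector of $\sum_{i\in I_3}\langle\widehat P\chi_s,\zeta_i\rangle\,y_i^{(1)}y_i^{(2)T}$.

Finally, set
$$\hat x=\mathbf 1\big\{\exists u\in\mathcal L:\ |\langle u,Y_1\rangle|\wedge|\langle u,Y_2\rangle|\ge0.9\Delta\big\}.$$

### 4.2 Spectral windows and fourth moments

The analysis is conditional on $O$. Define
$$\bar m=\frac{c_1\Theta}{\sqrt{\log n}},\qquad\eta=C_0\sqrt{\frac{\bar m\log n}n},\qquad N_k=\sum_{j=1}^K\Big(1\wedge\frac\eta{|a_j-a_k|}\Big).$$
Here $C_0$ is large and $c_1$ is small in terms of $\gamma$, and the constant $c$ of Theorem 2 is chosen last. Both lemmas assume (1).

**Lemma 4.** *If $N_k\le\bar m$, then with probability at least $1-n^{-10}$ one of the subspaces $V$ satisfies $q\le4\bar m$ and $\|(I-\Pi)u_k\|^2\le4\gamma$.*

**Lemma 5.** *Fix a subspace $V$ with these two properties. With probability at least $1-n^{-8}$, it contributes to $\mathcal L$ a vector $u$ with $|\langle u,u_k\rangle|\ge0.99$.*

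## 5 Discussions

**Sample splitting.** Theorem 1 takes $\widehat\Sigma$ from a second sample, as our estimator does. We have not proved it for coefficients that depend on $Y^TY$ itself. Conditioning on $Y^TY$ destroys the independence of the noise, which Section 7 uses.

**In what sense the bounds match.** Theorem 1 is unconditional, but it concerns a class of estimators and not all efficient algorithms. The second stage of $\hat x$ is a spectral method, which we have not rewritten as a polynomial. The gap between Proposition 1 and Theorem 2 persists if Gaussian noise of constant variance is added to the data, since this only rescales $\Delta$.

**Open problems.** We treat only $d=K$ and exactly orthogonal means. We do not know the corresponding criterion for general means.

## 6 Proof of the lower bounds

### 6.1 Proof of Theorem 1

If $m\ge K$, then $\mathcal U(m)$ is empty. So assume that $m<K$. Since $\Theta\ge\Delta^4\ge1$, this gives $\Delta^4\le K$, $n\le K^4$, $D\le K$ and $1/K\le\delta$. It suffices to prove the bound with $C\delta$ in place of $\delta$.

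For large constants $C_1,C_2,C_3$, set
$$J=\lceil C_1D\log n\rceil,\quad r=28J,\quad\theta=\frac1{C_2J^2\log n},\quad L=\Big\lceil\frac1{\delta\theta^2}\Big\rceil,\quad m_1=\frac{\delta m}L .$$
If $c$ is large enough, then
$$m_1\ge(r+2)^3m_0/\delta,\qquad\theta^2m_1\ge C_3\,\Theta\log n. \tag{2}$$

**Step 1: blocks.** Let $\eta_0=\sqrt{m/n}$, and cut the real line into cells of length $\eta_0/L$. This length is at most $\theta\sqrt{m_1/n}$. If a cell contains at least $m_1$ of the $a_k$, their indices form a *heavy* block. Every other index forms a block by itself. Let $\mathcal H$ be the union of the heavy blocks.

Take a maximal subset of $\mathcal U(m)$ whose values $a_k$ are more than $2\eta_0$ apart. The windows $[a_k-\eta_0,a_k+\eta_0]$ are disjoint, so this subset has at most $K/m$ elements. By maximality, the values $a_k$ with $k\in\mathcal U(m)$ meet at most $5LK/m$ cells. Hence $|\mathcal U(m)\setminus\mathcal H|\le5\delta K$, and
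$$\sum_{k\in\mathcal H}w_k^2\ge\mathcal E(m)-20\delta/K. \tag{3}$$

**Step 2: the posterior.** Let $\mathcal G=\prod_BSO(B)$. Write the matrix of directions as $O_0O$, where $O_0$ and $O$ are independent and Haar on $O(K)$ and $\mathcal G$. We reveal $O_0$ and the label counts $n'_k$ of $Y'$, which can only lower the optimal risk. After a rotation, we may take $O_0=I$.

Put $\hat a_k=\ell_kn'_k/n$, $\Lambda=\mathrm{diag}(\hat a_k^{1/2})$ and $S=\widehat\Sigma^{1/2}$. The signal of $Y'$ is $X'=\sqrt n\,V_0\Lambda O^T$, where $V_0\in\mathbb R^{n\times K}$ has orthonormal columns.

Choose one value $a_B$ among the $a_k$ of each block, and let $\bar\Sigma$ be the diagonal matrix equal to $1+a_B$ on $B$. With probability at least $1-C/K$, for all blocks $B$ and $k\in B$,
$$\begin{gathered}\hat a_k\le C\Delta^2/K,\qquad|\hat a_k-a_B|\le2\theta\sqrt{m_1/n},\qquad\|\widehat\Sigma-\bar\Sigma\|\le C\sqrt{K/n},\\ \|(\widehat\Sigma-\bar\Sigma)_{BB}\|\le C\sqrt{|B|/n}\quad\text{if $B$ is heavy.}\end{gathered} \tag{4}$$
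Indeed, Bernstein's inequality gives $|\hat a_k-a_k|\le C\Delta^2\sqrt{\log n/(Kn)}$, which is at most $\theta\sqrt{m_1/n}$ by (2). Moreover,
$$\widehat\Sigma-I-O\Lambda^2O^T=\Big(\frac{Z'^TZ'}n-I\Big)+\frac{O\Lambda V_0^TZ'+Z'^TV_0\Lambda O^T}{\sqrt n}.$$
The usual bounds on the singular values of Gaussian matrices apply to this matrix and to its heavy diagonal blocks. Each fails with probability at most $Ce^{-m_1}$. We now fix $(\widehat\Sigma,\hat a)$ satisfying (4).

Given $X'$, the density of $Y'$ with respect to the standard Gaussian law is $\exp(\langle X',Y'\rangle-\|X'\|_F^2/2)$. Under that law, $Y'=\sqrt n\,V_1S$, where $V_1$ is a uniform orthonormal frame independent of $S$. Since $V_0^TV_1$ has the law of $U_K$, the posterior density of $O$ is proportional to $\exp(nh(\Lambda O^TS))$.

Let $z_k=(w_k,\ell_k^{1/2},\hat a_k^{1/2})$, and define
$$H_z(O)=n\sum_{j\le24}h_j(\Lambda O^TS).$$
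We have $\|\Lambda O^TS\|\le CK^{-1/4}$ and $n\le K^4$. By Lemma 3, $H_z$ differs from $nh(\Lambda O^TS)$ by at most $C/K$, uniformly in $O$.

Fix a polynomial $f$ of degree at most $D$, and let $F_z(O)=\mathbb E[(f(Y)-x)^2\mid O]$. Since $F_z\ge0$, the posterior risk of $f$ is at least $(1-C/K)\langle F_z\rangle_{H_z}$. In view of (3), it remains to prove that
$$\langle F_z\rangle_{H_z}\ge\sum_{k\in\mathcal H}w_k^2-C\delta/K. \tag{5}$$

**Step 3: the tilt is weak.** Keep $S$ fixed. Let $\mathcal Z$ be the set of parameters $z'$ whose proportions sum to one and such that, for $k\in B$, the point $z'_k$ lies in the smallest box containing $\{z_j:j\in B\}$. These parameters still satisfy (4). We claim that
$$\vartheta(H_{z'})\le C\theta\qquad\text{for all }z'\in\mathcal Z. \tag{6}$$

Write $\Lambda$ for the matrix attached to $z'$. By the chain rule, the term of degree $j$ contributes to $\xi_{H_{z'}}(O)$ the blocks
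$$\frac n{|B|}(G_j^T-G_j)_{BB},\qquad G_j=O\Lambda\,\nabla h_j(\Lambda O^TS)\,S.$$
Singleton blocks contribute zero.

For $j=2$, the matrix $(G_2^T-G_2)_{BB}$ is the commutator of $\widehat\Sigma_{BB}$ and $(O\Lambda^2O^T)_{BB}$. We may subtract a multiple of the identity from each. By (4), the contribution has norm at most $C\frac n{|B|}\sqrt{|B|/n}\;\theta\sqrt{m_1/n}\le C\theta$.

For $j\ge4$, replace $S$ by $S_\tau=\bar S+\tau(S-\bar S)$, where $\bar S=\bar\Sigma^{1/2}$. The contribution becomes a matrix polynomial $\varphi(\tau)$ of degree at most $24$. As $\bar S$ commutes with $\mathcal G$, the value $h_j(\Lambda O^T\bar S)=h_j(\Lambda\bar S)$ does not depend on $O$. Hence $\varphi(0)=0$.

Since $\bar\Sigma\succeq I$, we have $\|S-\bar S\|\le\|\widehat\Sigma-\bar\Sigma\|$. Thus $\|S_\tau\|\le C$ for $|\tau|\le\sqrt{n/K}$, and on this interval Lemma 3 gives
$$\|\varphi(\tau)\|\le C\,\frac n{m_1}\,\frac{\Delta^4}{K^2}\log^{23}n.$$
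Markov's inequality bounds the derivative of a polynomial of degree $s$ on $[-t,t]$ by $s^2/t$ times its supremum. Therefore
$$\|\varphi(1)\|\le C\,\frac{\Theta}{m_1}\,\frac{\log^{23}n}{\sqrt K}\le C\theta,$$
by (2) and $n\le K^4$. This proves (6).

**Step 4: the risk is nearly a symmetric polynomial.** We may assume that $\langle F_z\rangle_{H_z}\le1$. Then some signal matrix $X_0$ satisfies $\mathbb E_Zf(X_0+Z)^2\le4$. Any signal $X$ arising from parameters in $\mathcal Z$ has $\|X-X_0\|_F\le\sqrt{6n}\,\Delta$.

On polynomials of degree at most $D$, a unit directional derivative has norm at most $\sqrt D$ in Gaussian $L^2$. Taylor's formula then gives $\mathbb E_Zf(X+Z)^2\le4(1+\sqrt{6nD}\,\Delta)^{2D}$. So $\|F_{z'}\|_\infty\le n^{CD}$ on $\mathcal Z$.

We have $F_{z'}\in\mathcal P_{2D}$ and $H_{z'}\in\mathcal P_{24}$, so the first $J$ iterates in Lemma 2 lie in $\mathcal P_r$. By (6), each iteration at least halves the supremum norm if $C_2$ is large. If $C_1$ is large, we obtain, for all $z'\in\mathcal Z$,
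$$\big|\langle F_{z'}\rangle_{H_{z'}}-\Phi(z')\big|\le K^{-2},\qquad\Phi(z'):=\sum_{j<J}\big\langle\mathcal K_{H_{z'}}^jF_{z'}\big\rangle_0. \tag{7}$$

Each monomial of $(f-x)^2$ involves at most $2D$ rows. Summing over their labels expresses $F_{z'}$ as a polynomial of degree at most $4D$ in $z'$. Since $H_{z'}$ has degree at most $24$ in $z'$, the polynomial $\Phi$ has degree at most $r$.

Permuting the $z'_k$ inside a block acts on both $F_{z'}$ and $H_{z'}$ as right translation by a signed permutation matrix in $\mathcal G$. Hence $\Phi$ is symmetric in each block.

**Step 5: conclusion.** Apply Lemma 1 in each heavy block. This gives $z'\in\mathcal Z$ with $\Phi(z')=\Phi(z)$, with the same value of $\sum_{k\in\mathcal H}w_k^2$, and with at most $(r+2)^3$ values per block. Take as classes the level sets of $z'$ within the blocks.

Let $Q\in\mathcal G$ be block diagonal along the classes. It commutes with the matrix $\Lambda$ attached to $z'$, so $H_{z'}(OQ)=H_{z'}(O)$. A matrix drawn from $\langle\cdot\rangle_{H_{z'}}$ can therefore be written $O_1Q$, where $Q$ is an independent Haar rotation in each class. The signs of the columns of $Q$ do not affect the model, so Proposition 2 applies conditionally on $O_1$.

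At most $(K/m_1)(r+2)^3m_0\le\delta K$ indices of $\mathcal H$ lie in classes smaller than $m_0$. Hence
$$\langle F_{z'}\rangle_{H_{z'}}\ge\sum_{k\in\mathcal H}w_k^2-C\delta/K.$$
Applying (7) at $z$ and at $z'$ yields (5). ∎

### 6.2 Proof of Proposition 1

As in Step 4, the risk of a fixed polynomial is a symmetric polynomial of degree at most $4D$ in the points $(w_k,\ell_k^{1/2},0)$. By Lemma 1, we may assume that they take at most $(4D+2)^3$ values. We reveal the span of each level set. Proposition 2 then bounds the risk from below by
$$\sum_kw_k^2-\frac{4(4D+2)^3m_0+8}{K^2}-\frac{2\delta}K .$$
The assumption reads $\Theta/K\le(\delta/D)^{2c}$, and the result follows after rescaling $\delta$. ∎

## 7 Proof of Proposition 2

**Step 1: reduction to large classes.** We prove the following claim, in which $w$ is any probability vector that is constant on classes and there are at most $n$ rows. Let $\bar w=\max w_k$ and $\bar\ell=\max\ell_k$. If every class has size at least $m_0$, where $m_0\ge D\vee4D^7\bar\ell^2(1+\bar w\sqrt n)$, then
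$$\mathbb E[xf]^2\le2\bar w^2\,\mathbb E[f^2]. \tag{8}$$
In particular, the risk of $f$ is at least $\sum_kw_k^2-2\bar w^2$.

To deduce the proposition, let $p=\sum_{k\in\mathcal A}w_k$. If $p\le\delta$, the bound is trivial. Otherwise, condition on the set $I$ of rows with labels in $\mathcal A$. With probability $p^2$ it contains $1$ and $2$.

In that case, the submatrix $Y_{I\times\mathcal A}$ follows the model of the claim with proportions $w_k/p$. Jointly with $x$, it is independent of the other entries. The condition on $m_0$ holds since $\bar w\le2/(K\delta)$. The risk is thus at least $\sum_{k\in\mathcal A}w_k^2-8/K^2$.

**Step 2: multigraphs.** Averaging $f$ over the block diagonal orthogonal group preserves $\mathbb E[xf]$ and does not increase $\mathbb E[f^2]$. We may therefore assume that $f$ is invariant, and then that $O=I$. Denote the classes by $\mathcal C_t$ and their parameters by $w_{(t)},\ell_{(t)}$. Put $p_t=|\mathcal C_t|w_{(t)}$, so that $\sum_tp_t=1$.

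The polynomial $P(y)=\mathbb Ef(y+Z)$ is invariant. By Weyl's first fundamental theorem, it is a polynomial in the inner products of the rows restricted to each class. So it is a linear combination of
$$P_G(y)=\prod_{\{i,j\}\in E(G)}\ \sum_{k\in\mathcal C_{t(i,j)}}y_{ik}y_{jk}.$$
Here $G$ is a multigraph on the rows, with loops allowed, with $e(G)\le D/2$ edges, and each edge carries its own color $t$.

Define $\mathsf TP(y)=\mathbb EP(X+y)$, and $\|Q\|_*^2=\sum_\alpha\alpha!\,Q_\alpha^2$ for $Q=\sum_\alpha Q_\alpha y^\alpha$. The coefficients of $\mathsf TP$ are the Hermite coefficients of $Z\mapsto\mathbb E_Xf(X+Z)$. Jensen's inequality thus gives
$$\mathbb E[f^2]\ge\|\mathsf TP\|_*^2,\qquad\text{while}\qquad\mathbb E[xf]=\mathbb E[xP(X)].$$

Let $[Q]$ be obtained from $Q$ by deleting the monomials of degree at least three in some column. Then $[P_G]$ is the part of $P_G$ in which distinct edges use distinct indices $k$. Each of its monomials determines $G$, so the $[P_G]$ are orthogonal. Their coefficients are nonnegative integers, whose sum counts the injective choices of indices. Hence $\|[P_G]\|_*^2\ge(m_0/2)^{e(G)}$.

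**Step 3: a triangular system.** Expand $P_G(X+y)$ according to the set $A$ of half-edges that select $X$. Let $V_A$ be the set of nodes carrying a half-edge of $A$. The edges with both halves in $A$ split $V_A$ into connected *pieces*. A *leg* of a piece is an edge with exactly one half in $A$, that half being attached to the piece.

The expectation of the term $A$ vanishes unless, at each node, the half-edges of $A$ are even in number and share one color. In that case each piece $\Gamma$ has a color $t$ and an even number of legs. If it carries $a$ half-edges of $A$, it contributes
$$w_{(t)}^{|\Gamma|}\,\ell_{(t)}^{a/2}\ \sum_{k\in\mathcal C_t}\ \prod_{\text{legs}}y_{ik},$$
where $i$ is the node at the other end of the leg. The sum over $k$ behaves as follows.

- With no leg, it equals $|\mathcal C_t|$, and we call the piece *closed*.
- With two legs, it is a new edge of color $t$.
- With four legs or more, the whole term is deleted by $[\cdot]$.

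Call $A$ *admissible* if it satisfies the condition at each node and all its pieces have zero or two legs. Let $G/A$ consist of the untouched edges and the new ones. It has $e(G)-|A|/2$ edges. Let $\omega(G,A)$ be the product of the scalar factors. Then
$$[\mathsf TP_G]=\sum_{A\text{ admissible}}\omega(G,A)\,[P_{G/A}].$$

Since $\omega(G,\emptyset)=1$, we can define numbers $\kappa_G$ recursively by
$$\mathbb E[xP_G(X)]=\sum_{A\text{ admissible}}\omega(G,A)\,\kappa_{G/A}. \tag{9}$$
Let $\kappa$ be the linear form with $\kappa([P_G])=\kappa_G$. Then $\mathbb E[xP(X)]=\kappa([\mathsf TP])$ for every invariant $P$ of degree at most $D$. By Cauchy–Schwarz,
$$\mathbb E[xf]^2\le\mathbb E[f^2]\,\sum_G\kappa_G^2\,(2/m_0)^{e(G)}. \tag{10}$$

**Step 4: vanishing coefficients.** Call $G$ *null* if some set $U$ of nodes, disjoint from $\{1,2\}$, is one of the following:

- (a) a single node of odd degree;
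- (b) a single node of degree two;
- (c) a connected component with at least one edge.

We show by induction on $e(G)$ that $\kappa_G=0$ for such $G$.

Let $\bar P$ be obtained from $P_G$ by substituting the rows of $X$ at the nodes of $U$ and taking the expectation. This polynomial is invariant. It is zero in case (a), and a multiple of $P_{G\setminus U}$ in case (c). In case (b), invariance holds because $\mathbb E[X_iX_i^T]$ is diagonal and constant on classes.

The rows in $U$ are independent of $x$ and of the other rows. Hence
$$\mathbb E[xP_G(X)]=\mathbb E[x\bar P(X)]=\kappa([\mathsf T\bar P]).$$
The last quantity is the part of the sum (9) in which $A$ contains all the half-edges at $U$. The remaining terms, which include $A=\emptyset$, therefore add up to zero.

In each remaining term, $G/A$ is null. In case (a), the degree stays odd. In case (b), $A$ has no half-edge at the node. In case (c), $G/A$ has an edge inside $U$ and none leaving it. The induction hypothesis gives $\kappa_G=0$.

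**Step 5: size of the other coefficients.** Let $v(G)$ be the number of non-isolated nodes outside $\{1,2\}$, and set
$$W(G)=\bar\ell^{\,e(G)}\,\bar w^{\,v(G)+1}\prod_{t\text{ used in }G}p_t .$$
We claim that $|\kappa_G|\le D^{2e(G)}W(G)$. We may assume that $G$ is not null.

If $xP_G(X)\neq0$, then the nodes $1,2$ and the $v(G)$ others share a label, whose class is the color of every edge. Hence $|\mathbb E[xP_G(X)]|\le W(G)$.

Next, let $A$ be admissible with $s$ closed pieces. Then
$$\omega(G,A)\le\bar\ell^{\,|A|/2}\,\bar w^{\,|V_A|-s}\prod_{\text{closed pieces}}p_t.$$
Every color of $G$ appears in $G/A$ or on a closed piece. The difference $v(G)-v(G/A)$ counts the nodes of $V_A\setminus\{1,2\}$ that have all their half-edges in $A$. A closed piece cannot consist only of such nodes, since it would then be a component of type (c). So $v(G)-v(G/A)\le|V_A|-s$, and therefore $\omega(G,A)W(G/A)\le W(G)$.

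For $e=e(G)\ge1$, equation (9) and induction now give
$$\frac{|\kappa_G|}{W(G)}\le1+\sum_{j=1}^e\binom{2e}{2j}D^{2e-2j}\le1+D^{2e}\sum_{j\ge1}\frac1{(2j)!}\le D^{2e}.$$

**Step 6: summation.** If $G$ is not null, its $v$ nodes outside $\{1,2\}$ have degree at least four, so $v\le e/2$. There are at most $n^v(v+2)^{2e}\le n^vD^{2e}$ uncolored multigraphs with these parameters. Grouping the colorings by the partition they induce on the edges, the sum of $\prod_tp_t^2$ over colorings is at most $e^e\le D^e$. The sum in (10) is thus at most
$$\bar w^2\sum_{e\ge0}\Big(\frac{2D^7\bar\ell^2}{m_0}\Big)^e\sum_{v\le e/2}(n\bar w^2)^v\le\bar w^2\sum_{e\ge0}\Big(\frac{2D^7\bar\ell^2(1+\bar w\sqrt n)}{m_0}\Big)^e\le2\bar w^2 .$$
This proves (8). ∎

## 8 Proof of the upper bound

### 8.1 Proof of Theorem 2

Let $\mathcal R=[K]\setminus\mathcal U(m)$ and $\eta_0=\sqrt{m/n}\le\eta$. An interval of length $\eta_0$ contains at most $m$ of the $a_k$ with $k\in\mathcal R$. An interval of length $\eta$ therefore contains at most $2m\eta/\eta_0$ of them. Summing over intervals, we get for every real $y$
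$$\sum_{k\in\mathcal R}\Big(1\wedge\frac\eta{|a_k-y|}\Big)\le Cm\,\frac\eta{\eta_0}\log n=CC_0\sqrt{m\bar m}\,\log^{3/2}n\le\frac{\delta\bar m}4 .$$

Call $k$ *good* if $N_k\le\bar m$. If $\mathcal R=[K]$, every $k$ is good. In general, summing over $y=a_1,\dots,a_K$ gives $\sum_{k\in\mathcal R}N_k\le\delta K\bar m/4$. So at most $\delta K/4$ indices of $\mathcal R$ are not good.

The list $\mathcal L$ has at most $n^2$ elements and is independent of $Z_1,Z_2$. By Lemmas 4 and 5, the following holds with probability at least $1-n^{-3}$:

- for each good $k$, some $u\in\mathcal L$ has $|\langle u,u_k\rangle|\ge0.99$;
- $|\langle u,Z_i\rangle|\le\Delta/100$ for all $u\in\mathcal L$ and $i=1,2$.

If $x=0$, every unit vector $u$ satisfies $|\langle u,X_1\rangle|\wedge|\langle u,X_2\rangle|\le\sqrt{3/4}\,\Delta$, so $\hat x=0$. If $x=1$ and the common label is good, then $\hat x=1$. In that case the sign of $\langle u,Y_1\rangle\langle u,Y_2\rangle$ also gives $b_1b_2$.

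The risk is therefore at most $n^{-3}+\sum_{k\text{ not good}}w_k^2$, which proves both statements. ∎

### 8.2 Proof of Corollary 1

Let $m_*=K\wedge K^4/(n\epsilon^2\Delta^4)$. Counting the terms of the progression in a window shows that $\mathcal U(m)=[K]$ for $m<m_*$, and that $\mathcal U(m)=\emptyset$ for $m\ge9(m_*\vee1)$. Moreover,
$$\frac\Theta{m_*}=\Big(\frac{\Delta^2n^{1/4}}K\Big)^2\vee\Big(\frac{\Delta^2\epsilon^{1/2}n^{3/8}}{K^{5/4}}\Big)^4 .$$
With $\rho=\Delta^2/\Delta_\epsilon^2$, this ratio is at most $\rho^2$ if $\rho\le1$, and at least $\rho^2$ if $\rho\ge1$. Part 1 follows from Theorem 1 with $m=m_*/2$. Part 2 follows from Theorem 2 with $\delta=1$ and $m=9(m_*\vee1)$, using $\Theta\ge\Delta^4$. ∎

## Appendix A. Technical proofs for the lower bound

### A.1 Proof of Lemma 1

Write the box as $\prod_{i=1}^3[s_i,t_i]$. For $\varepsilon>0$, maximize over $z'_1,\dots,z'_M$ in the box the function
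$$-\sum_{|\alpha|\le r}\Big(\sum_k(z'_k)^\alpha-\sum_kz_k^\alpha\Big)^2+\varepsilon\sum_{k,i}(z'_{k,i})^{r+1}.$$
The first-order conditions provide one polynomial $g$, of degree at most $r$, such that every $z'_k$ solves
$$(y_i-s_i)(y_i-t_i)\big(\partial_ig(y)+\varepsilon(r+1)y_i^r\big)=0,\qquad i=1,2,3.$$

On the solution set, $y_i^{r+2}$ equals a polynomial of lower total degree. The polynomial functions on this set are therefore spanned by the $(r+2)^3$ monomials with all exponents at most $r+1$. So the set has at most $(r+2)^3$ points.

Let $\varepsilon\to0$ along a sequence for which the maximizers converge. The limit has the required power sums and no more distinct values. ∎

### A.2 Proof of Lemma 2

Let $\mathsf L=\sum_B|B|^{-1}\sum_{i<j\in B}\partial_{ij}^2$. The semigroup $e^{\tau\mathsf L}$ is Markov and preserves $\mathcal P_s$. On $SO(q)$ with $q\ge2$, the eigenvalues of $-\sum_{i<j}\partial_{ij}^2$ are the Casimir values $\sum_i\lambda_i(\lambda_i+q-2i)$ of the integer highest weights $\lambda$. The smallest nonzero one is $q-1$. So $\mathsf L$ has spectral gap at least $1/2$.

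The space $\mathcal P_s$ is translation invariant, so its reproducing kernel equals $\dim\mathcal P_s\le(2N)^{2s}$ on the diagonal. Hence $\|F\|_\infty\le(2N)^s\|F\|_2$ on $\mathcal P_s$.

For $F\in\mathcal P_s$ with $s\ge1$, set $\Psi=\int_0^\infty e^{\tau\mathsf L}(F-\langle F\rangle_0)\,d\tau\in\mathcal P_s$. Then $-\mathsf L\Psi=F-\langle F\rangle_0$, and
$$\|\Psi\|_\infty\le\|F\|_\infty\int_0^\infty\big(2\wedge(2N)^se^{-\tau/2}\big)d\tau\le6s\log(2N)\|F\|_\infty .$$

Define
$$\mathcal K_HF=\sum_B|B|^{-1}\sum_{i<j\in B}\partial_{ij}H\,\partial_{ij}\Psi.$$
This map is bilinear, has the stated degree, and commutes with right translations because the $\partial_{ij}$ do. Integration by parts gives $\langle F\rangle_H-\langle F\rangle_0=-\langle\mathsf L\Psi\rangle_H=\langle\mathcal K_HF\rangle_H$. Iterating yields the expansion.

Finally, fix $O$ and let $\xi=\xi_H(O)$. Then $\mathcal K_HF(O)$ is the derivative at $0$ of $\tau\mapsto\Psi(e^{\tau\xi}O)$. This function is a trigonometric sum, bounded by $\|\Psi\|_\infty$, with frequencies at most $s\|\xi\|$. Bernstein's inequality for functions of exponential type bounds its derivative by $s\|\xi\|\,\|\Psi\|_\infty$. ∎

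### A.3 Proof of Lemma 3

Apply Lemma 2 on $SO(n)$ with $J=24$, $H(U)=n\langle M,U_K\rangle$ and $F(U)=p^TU_Kq$, for unit vectors $p,q$. If $\tilde M$ is $M$ padded with zeros, then $\xi_H(U)=\tilde MU^T-U\tilde M^T$. So $\vartheta(H)\le2\|M\|$. Also $\langle F\rangle_H=p^T\nabla h(M)q$.

The term $\langle\mathcal K_H^jF\rangle_0$ is a homogeneous polynomial of degree $j$ in $M$, bounded by $(C\|M\|\log n)^j$. The remainder is bounded by $(C\|M\|\log n)^{24}$. By uniqueness of Taylor expansions, the $j$-th term equals $p^T\nabla h_{j+1}(M)q$, which gives the first bound. The second follows by integrating the remainder from $0$ to $M$, since $M$ has nuclear norm at most $K\|M\|$. ∎

## Appendix B. Technical proofs for the upper bound

Put $\tau=\Delta^4/K\le1$. By (1),
$$\log n\le\Delta^2\le\Delta^4\le\bar m,\qquad\bar m\sqrt{\log(n)/n}=c_1\tau .$$

We use the following form of the matrix Bernstein inequality. Let $W$ be a random square matrix of size at most $n$, with $\|\mathbb EWW^T\|\vee\|\mathbb EW^TW\|\le\sigma^2$ and $\mathbb P[\|W\|>L]\le n^{-20}$. Let $\bar W$ be the average of between $n/4$ and $n$ independent copies. Then, with probability at least $1-n^{-10}$,
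$$\|\bar W-\mathbb EW\|\le C\Big(\sigma\sqrt{\tfrac{\log n}n}+L\,\tfrac{\log n}n\Big). \tag{11}$$
This follows from [Tro12, Theorem 1.6] applied to $W\mathbf 1\{\|W\|\le L\}$. By Cauchy–Schwarz, the truncation moves the mean by at most $\sigma n^{-10}$.

### B.1 Proof of Lemma 4

Let $z=1+a_k+\mathrm i\eta$ and $R=\eta^{1/2}|\Sigma-z|^{-1/2}$. Then $\|R\|\le1$, $Ru_k=u_k$ and $\operatorname{tr}R^2\le N_k\le\bar m$.

Take $W=RY'_iY_i'^TR$. Every Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. Conditioning on the signal and using Cauchy–Schwarz gives $\|\mathbb EW^2\|\le3(\frac32\Delta^2+\bar m)\|\Sigma\|\le C\bar m$. Gaussian concentration allows $L=C\bar m$. By (11), if $C_0$ is large, the matrix $E=R(\widehat\Sigma-\Sigma)R/\eta$ has norm at most $\gamma$.

Write $\Sigma-z=\eta R^{-1}\Omega R^{-1}$, where $\Omega$ is unitary and $\Omega u_k=-\mathrm iu_k$. Then
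$$\eta(\widehat\Sigma-z)^{-1}=R(\Omega+E)^{-1}R,\qquad\|(\Omega+E)^{-1}-\Omega^{-1}\|\le2\gamma .$$
The imaginary part of the left-hand side is $\psi(\widehat\Sigma)$, where $\psi(\lambda)=\eta^2/((\lambda-1-a_k)^2+\eta^2)$. It follows that
$$u_k^T\psi(\widehat\Sigma)u_k\ge1-2\gamma,\qquad\operatorname{tr}\psi(\widehat\Sigma)\le2\bar m.$$

Let $V$ be spanned by the eigenvectors of $\widehat\Sigma$ whose eigenvalues lie within $\eta$ of $1+a_k$. We have $1/2\le\psi\le1$ on this window and $0\le\psi\le1/2$ outside it. Hence $q\le4\bar m$ and $1-2\gamma\le1-\frac12\|(I-\Pi)u_k\|^2$. ∎

### B.2 Proof of Lemma 5

In this proof, $C$ does not depend on $\gamma$. We identify $V\otimes V$ with matrices. Let $v_j=\Pi u_j$ and $\beta_j=w_j\ell_j^2\in[\tau/2,5\tau]$. Then $\sum_jv_jv_j^T=\Pi$, and $|\langle v_j,v_k\rangle^2-\mathbf 1_{j=k}|\le8\gamma$. Moreover,
$$T:=\mathbb E[\chi\zeta^T]=\sum_j\beta_j\,v_j^{\otimes2}(v_j^{\otimes2})^T,\qquad\mathbb E[\chi\chi^T]=\mathbb E[\zeta\zeta^T]=\sum_jw_j(\ell_jv_jv_j^T+4\Pi)^{\otimes2}.$$
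The last operator has norm at most $C$, because $\|T\|\le5\tau$ and $a_j\le3$. Given the signal, $\|y^{(a)}\|^2$ is at most $C\bar m$, both in mean and with probability $1-n^{-30}$.

**The projector.** Apply (11) to $\chi\zeta^T$ with $\sigma=C\bar m$ and $L=C\bar m^2$. If $c_1$ is small, this gives $\|\widehat T-T\|\le\gamma\tau$. Since $\operatorname{tr}T\le5\tau q$, the eigenvalues of $T$ beyond the first $q/\gamma$ are at most $5\gamma\tau$. Weyl's inequality then gives $\|(I-\widehat P)T(I-\widehat P)\|\le7\gamma\tau$. Hence $\|(I-\widehat P)v_j^{\otimes2}\|^2\le14\gamma$ for every $j$.

**The starting point.** For a fixed matrix $F$ and a row with label $j$, Gaussian tail bounds give, with probability $1-n^{-30}$,
$$|\langle F,\chi\rangle-\ell_jv_j^TFv_j|\le C(\Delta\sqrt{\log n}+\log n)\|F\|_F\le\gamma\Delta^2\|F\|_F. \tag{12}$$
The same holds for $\zeta$.

With probability at least $1-e^{-n/(8K)}$, some $s\in I_2$ has label $k$. Take the first one and set $A=\widehat P\chi_s/\ell_k$. Apply (12) to the matrices $\widehat Pv_j^{\otimes2}$ and to an orthonormal basis of the range of $\widehat P$. We obtain
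$$\max_j|v_j^TAv_j-\mathbf 1_{j=k}|\le C\sqrt\gamma,\qquad\|A\|_F\le1+\gamma\sqrt{q/\gamma}\le2\sqrt{\bar m}. \tag{13}$$

**The contraction.** Condition on $A$, and let $W=\langle A,\zeta\rangle y^{(1)}y^{(2)T}$. Then $\mathbb EW=\sum_j\beta_j(v_j^TAv_j)v_jv_j^T$. By (13) and $\sum_jv_jv_j^T=\Pi$, this is within $C\sqrt\gamma\,\tau$ of $\beta_ku_ku_k^T$.

Let $s_j$ be the second moment of $\langle A,\zeta\rangle$ given the label $j$. Then
$$s_j=\ell_j^2(v_j^TAv_j)^2+4\ell_j(\|Av_j\|^2+\|A^Tv_j\|^2)+16\|A\|_F^2\le C\Delta^2\bar m,$$
and $\sum_jw_js_j\le\|\mathbb E\zeta\zeta^T\|\,\|A\|_F^2\le C\bar m$. The four copies are conditionally independent, so
$$\|\mathbb EWW^T\|=\|\mathbb EW^TW\|\le C\bar m\Big(\max_ja_js_j+\sum_jw_js_j\Big)\le C\bar m^2 .$$

By (12) and (13), $|\langle A,\zeta\rangle|\le C\Delta^2\sqrt{\bar m}\le C\bar m$ with probability $1-n^{-30}$. So we may take $L=C\bar m^2$, and (11) gives $\|\bar W-\mathbb EW\|\le\gamma\tau$.

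Thus $\|\bar W/\beta_k-u_ku_k^T\|\le C\sqrt\gamma$. A top left singular vector $u$ of $\bar W$ then satisfies $|\langle u,u_k\rangle|\ge1-2C\sqrt\gamma$, which is at least $0.99$ for small $\gamma$. Since $\bar W$ is a positive multiple of the matrix in Step 3 of the construction, $\mathcal L$ contains such a vector. ∎
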